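\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\pmo}{\{\pm1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\accept}{\textsf{accept}}
\newcommand{\reject}{\textsf{reject}}
\DeclareMathOperator{\Var}{Var}

\title{Private Identity Testing in High Dimensions by Random Trimming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Canonne, Kamath, McMillan, Ullman, and Zakynthinou proposed two differentially private identity testers for product distributions over $\pmo^d$ and for Gaussians with known covariance. One runs in linear time, and the other uses fewer samples but exponential time. We prove both guarantees with one short argument about one three-step algorithm. The exponential-time version attains the sharper, nearly optimal bound of Narayanan. The linear-time version compares a randomly trimmed sum with a threshold. The only concentration tools are the inequalities of Chebyshev and Hoeffding.
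\end{abstract}

\section{Introduction}

In \emph{identity testing}, we receive independent samples from an unknown distribution and must decide whether it equals a reference distribution or is far from it. When each sample is the record of a person, we would also like the decision to be \emph{differentially private}~\cite{DMNS06}. Canonne, Kamath, McMillan, Ullman, and Zakynthinou~\cite{CKMUZ20} asked how many samples this takes in high dimensions. Their main results concern two problems, with distance measured in total variation:
\begin{enumerate}
\item Is an unknown product distribution over $\pmo^d$ uniform, or $\alpha$-far from uniform?
\item Is an unknown Gaussian $\cN(\mu,I_d)$ equal to $\cN(0,I_d)$, or $\alpha$-far from it?
\end{enumerate}
The natural statistic is the squared length of the sum of the samples, and a single sample can change it a great deal. The proofs in~\cite{CKMUZ20} and in subsequent work therefore describe a set of typical datasets on which the statistic is less sensitive, and then arrange for privacy outside that set. This paper gives a simpler proof, in which the algorithm and its privacy analysis never refer to typical datasets.

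\subsection{Background: Private Hypothesis Testing}

A tester \emph{distinguishes} two hypotheses if, on i.i.d.\ samples from any distribution satisfying one of them, it answers correctly with probability at least $2/3$. Privacy must hold on every dataset, however it was generated. Without privacy, the sample complexity of the problems above is $\Theta(d^{1/2}/\alpha^2)$ (see~\cite{CDKS17,CKMUZ20}). Sample-and-aggregate~\cite{NRS07} gives $\eps$-differential privacy with $O(1/\eps)$ times as many samples. The aim is to replace this factor by a small additive overhead.

\subsection{Our Results}

Throughout, $\alpha,\eps\in(0,1]$ and $L=\ln(ed/\alpha)$. At $\eps=1$ both bounds below are $O(d^{1/2}/\alpha^2)$, so larger values of $\eps$ are covered as well.

\subsubsection{Product Distributions}

\begin{theorem}\label{thm:fast}
Uniformity of product distributions over $\pmo^d$ can be tested at distance $\alpha$, with $\eps$-differential privacy and in time $O(nd)$, from $n$ samples, where
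\[
n=\underbrace{O\left(\frac{d^{1/2}}{\alpha^2}\right)}_{\text{non-private cost}}
+\underbrace{O\left(\frac{d^{1/2}+d^{1/4}L^{1/2}}{\alpha\eps}\right)}_{\text{cost of privacy}}.
\]
\end{theorem}

This is the linear-time theorem of~\cite{CKMUZ20}, whose overhead is $\tilde O(d^{1/2}/(\alpha\eps))$. Removing one term from our statistic gives up the running time and lowers the overhead.

\begin{theorem}\label{thm:slow}
The same problem can be solved with $\eps$-differential privacy, in time $d\cdot\min\{2^{O(n)},n^{O(1/\eps)}\}$, from $n$ samples, where
\[
n=\underbrace{O\left(\frac{d^{1/2}}{\alpha^2}\right)}_{\text{non-private cost}}
+\underbrace{O\left(\frac{d^{1/3}L^{1/3}}{\alpha^{4/3}\eps^{2/3}}+\frac{L^{1/2}}{\alpha\eps}\right)}_{\text{cost of privacy}}.
\]
\end{theorem}

Theorem~\ref{thm:slow} implies the exponential-time theorem stated in~\cite{CKMUZ20}, which has an additional term $\tilde O(d^{1/2}/(\alpha\eps^{1/2}))$. The original proof of that theorem has a gap. Narayanan~\cite{Nar22} repaired it, removed the additional term, and showed that the resulting bound is optimal up to logarithmic factors. Our contribution is the proof, not these rates.

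\subsubsection{Gaussians}

\begin{theorem}\label{thm:gauss}
The guarantees of Theorems~\ref{thm:fast} and~\ref{thm:slow} also hold for distinguishing $\cN(0,I_d)$ from any $\cN(\mu,I_d)$ that is $\alpha$-far from it, or more generally has $\|\mu\|_2\ge\alpha$.
\end{theorem}

The guarantees likewise extend to any \emph{balanced} reference product distribution (Corollary~\ref{cor:balanced}). Both extensions use reductions from~\cite{CKMUZ20}, which we prove again in a few lines. We do not revisit that paper's separate results on extreme product distributions and lower bounds.

\subsection{Techniques}

For $J\subseteq[n]$, let $X_J$ be the sum of the samples indexed by $J$. Take $k\approx2/\eps$ and $n=m+k$. We think of a set $B$ of $k$ indices as deleted, and run the non-private test on $\|X_{B^c}\|_2$.

\paragraph{Privacy via a Deletion Game.}
One player deletes $h$ samples, trying to make the statistic small. A second player then deletes $k-h$ more, trying to make it large. With one extra deletion, the first player can erase the difference between two neighboring datasets. Changing a sample therefore has no more effect than changing $h$ by one, and we hide this by drawing $h$ at random. This is a form of the shifted inverse mechanism~\cite{FDY22,LRSS25}.

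\paragraph{Accuracy via Swapping.}
The game gives the right answer if every choice of $B$ does. To compare two subsamples $I$ and $J$ of equal size, write
\[
\|X_I\|_2^2-\|X_J\|_2^2=\langle X_I-X_J,\;X_I+X_J\rangle .
\]
Randomly swapping entries between $I\setminus J$ and $J\setminus I$ fixes the second factor and puts independent signs on the first. Hoeffding's inequality then shows that all the norms $\|X_{B^c}\|_2$ agree up to $\tilde O(k)$, whatever the dimension and the mean. The two hypotheses separate these norms by about $\min\{m^{3/2}\alpha^2/d^{1/2},\,m\alpha\}$. Comparing this gap with $k$ gives the two privacy terms of Theorem~\ref{thm:slow}.

\paragraph{Linear Time via a Difference of Squares.}
Replace $\|X_{B^c}\|_2^2$ by $\|X_{B^c}\|_2^2-\|X_B\|_2^2$. The new score is an affine function of the indicator vector of $B$, so the game is solved by sorting. The scores change by at most $k^2d$, which is smaller than the signal $m^2\alpha^2$ once $m\gg kd^{1/2}/\alpha$. This gives Theorem~\ref{thm:fast}.

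\subsection{Related Work}

The two testers of~\cite{CKMUZ20} have separate analyses. The linear-time one makes two private preliminary checks, filters the samples against a noisy sum, and resamples the outliers. A coupling shows that it is approximately private, and it is then converted to pure privacy. The exponential-time one applies Lipschitz extensions recursively. Narayanan's corrected proof~\cite{Nar22} uses a Lipschitz extension from a typical set on which both the row sums of the Gram matrix and the sums over subsets of samples are controlled. The most recent version of this argument that we know is due to Hung~\cite{Hun26}, in a more general sub-Gaussian setting. It combines two families of concentration bounds, a Lipschitz estimate, the extension theorem, and a dyadic search over the norm of the mean. For the problems considered here, Lemmas~\ref{lem:privacy} and~\ref{lem:swap} replace all of these steps, for both testers at once.

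Narayanan also gives a polynomial-time tester with $\tilde O(d^{1/2}/\alpha^2+d^{1/4}/(\alpha\eps))$ samples, using the full Gram matrix and logarithmically many private checks. We do not recover that intermediate tradeoff. Chaudhuri, Loh, Pandey, and Sarkar~\cite{CLPS24} privatize general U-statistics by reweighting the samples.

Our privacy argument adapts known ideas. Fang, Dong, and Yi~\cite{FDY22} introduced the shifted inverse mechanism for monotone functions. Linder, Raskhodnikova, Smith, and Steinke~\cite{LRSS25} extended it to arbitrary functions by first maximizing over large subsamples, and used it to rederive a private estimation bound for random graphs. Steinke and Steinke~\cite{SS25} spell out the case of binary outputs. Our exponential-time tester is essentially this mechanism, applied to the statistic of~\cite{CDKS17}. A random deletion depth appears in~\cite{KL23}, and thresholds that grow with the number of removed points appear in~\cite{BHS23,CLPS24}. Randomly flipping the answer is the standard way to make a test purely private (cf.~\cite{ASZ18}). The swapping argument is classical symmetrization, and is related to the use of Hoeffding's inequality conditionally on the sum in~\cite{CKMUZ20}. What we add is the direct comparison of subsample norms, and the linearized score that makes the game efficient.

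\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm. For a dataset $X=(X^{(1)},\dots,X^{(n)})$ and $J\subseteq[n]$, let $X_J=\sum_{j\in J}X^{(j)}$, $J^c=[n]\setminus J$, and $\bar X=X_{[n]}$. Running times count arithmetic operations and memory accesses.

\subsection{Differential Privacy}

Two datasets of size $n$ are \emph{neighbors} if they agree outside one index.

\begin{definition}[\cite{DMNS06}]
A tester $\mathcal A$ is \emph{$\eps$-differentially private} if $\Pr[\mathcal A(X)=b]\le e^\eps\Pr[\mathcal A(X')=b]$ for all neighbors $X,X'$ and both $b\in\{\accept,\reject\}$.
\end{definition}

Transforming each sample separately before running a private tester preserves privacy, because neighbors are sent to neighbors. The same holds for randomized transformations, by conditioning on their coins.

\subsection{Useful Facts}

\begin{fact}[Hoeffding's inequality]\label{fact:hoeffding}
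If $\sigma_1,\dots,\sigma_N$ are independent uniform signs, $c\in\R^N$, and $t>0$, then $\Pr[|\sum_i\sigma_ic_i|>t\|c\|]\le2e^{-t^2/2}$.
\end{fact}

\begin{fact}\label{fact:tv}
Let $P,Q$ be product distributions over $\pmo^d$ with means $p,q$, where $|q_i|\le1-\gamma$ for all $i$ and some $\gamma\in(0,1]$. Then $\|p-q\|\ge\sqrt\gamma\,\tv(P,Q)$. Also, $\|\mu\|\ge\tv(\cN(\mu,I_d),\cN(0,I_d))$.
\end{fact}
\begin{proof}
Pinsker's inequality states that $2\tv^2\le\mathrm{KL}$. The KL divergence is additive over coordinates and is at most the $\chi^2$-divergence in each. Hence $\mathrm{KL}(P\|Q)\le\sum_i(p_i-q_i)^2/(1-q_i^2)\le\|p-q\|^2/\gamma$. For the Gaussians, it equals $\|\mu\|^2/2$.
\end{proof}

\section{From Gaussians to Product Distributions}

As in~\cite{CKMUZ20}, we keep only the sign of each coordinate.

\begin{lemma}\label{lem:sign}
If $Z\sim\cN(\mu,I_d)$, then $(\operatorname{sgn}Z_1,\dots,\operatorname{sgn}Z_d)$ has a product distribution whose mean $p$ satisfies $\|p\|\ge\frac23\min\{\|\mu\|,1\}$. If $\mu=0$, then $p=0$.
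\end{lemma}
\begin{proof}
The signs are independent, and $|p_i|=2\Phi(|\mu_i|)-1$, where $\Phi$ is the standard normal distribution function. On $[0,\infty)$ the function $2\Phi-1$ is increasing and concave. It vanishes at $0$ and exceeds $2/3$ at $1$. Thus $\|p\|^2\ge\frac49\sum_i\min\{\mu_i^2,1\}\ge\frac49\min\{\|\mu\|^2,1\}$.
\end{proof}

\section{Uniformity Testing for Product Distributions}

In this section $P$ is a product distribution over $\pmo^d$ with mean $p$. A parameter $\lambda\in\{0,1\}$ selects the tester: $\lambda=0$ gives the sample-efficient one and $\lambda=1$ the linear-time one. Set
\begin{equation}\label{eq:params}
\begin{gathered}
k=\left\lceil\frac2\eps\right\rceil,\qquad
m=\left\lceil400\left(\frac{d^{1/2}}{\alpha^2}+\frac{(k^2dL)^{1/3}}{\alpha^{4/3}}+\frac{kL^{1/2}}{\alpha}+\lambda\frac{kd^{1/2}}{\alpha}\right)\right\rceil,\\
n=m+k,\qquad\tau=\frac{m^2\alpha^2}{16}.
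\end{gathered}
\end{equation}

\subsection{A Private Algorithm}

\begin{theorem}\label{thm:main}
For either value of $\lambda$, Algorithm~\ref{alg} is $\eps$-differentially private. Given $n$ samples from $P$, it accepts with probability at least $2/3$ if $p=0$, and rejects with probability at least $2/3$ if $\|p\|\ge\alpha$.
\end{theorem}

We start with the usual analysis of the non-private test~\cite{CDKS17}, applied to the first $m$ samples.

\begin{lemma}[Non-private test]\label{lem:nonprivate}
Let $X\sim P^n$ and $T=\|X_{[m]}\|^2-md$. If $p=0$, then $\Pr[T>\tau]\le1/12$. If $\|p\|\ge\alpha$, then $\Pr[T<4\tau]\le1/12$.
\end{lemma}
\begin{proof}
We have $T=2\sum_{i=1}^d\sum_{u<v\le m}X_i^{(u)}X_i^{(v)}$, so $\E T=m(m-1)\|p\|^2$. Each product has variance at most $1$. Two distinct products are independent unless they share the coordinate $i$ and one sample, in which case their covariance is $p_i^2-p_i^4$. For each $i$ there are $m(m-1)(m-2)$ such ordered pairs. Therefore $\Var T\le2m^2d+4m\,\E T$.

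Now use Chebyshev's inequality and $m\alpha^2\ge400\sqrt d$. If $p=0$, then $\Pr[T>\tau]\le512d/(m\alpha^2)^2<1/12$. If $\|p\|\ge\alpha$, then $\E T\ge m^2\alpha^2/2=8\tau$, so
\[
\Pr[T<4\tau]\le\frac{4\Var T}{(\E T)^2}\le\frac{32d}{(m\alpha^2)^2}+\frac{32}{m\alpha^2}<\frac1{12}.\qedhere
\]
\end{proof}

From now on, $B$ always denotes a subset of $[n]$ of size exactly $k$. For $0\le h\le k$, define
\[
f_X(B)=\|X_{B^c}\|^2-\lambda\|X_B\|^2,
\qquad
g_h(X)=\min_{A\subseteq[n],\,|A|=h}\ \max_{B\supseteq A}\ f_X(B).
\]

\begin{algorithm}[ht]
\caption{Private Uniformity Testing by Random Trimming}\label{alg}
\begin{algorithmic}[1]
\Require Dataset $X\in\pmo^{n\times d}$, with parameters as in~\eqref{eq:params}.
\State Draw $h$ uniformly from $\{0,1,\dots,k\}$.
\State Vote \accept{} if $g_h(X)\le md+2\tau+4\lambda kd\cdot h$, and vote \reject{} otherwise.
\State Output the vote with probability $3/4$, and its opposite with probability $1/4$.
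\end{algorithmic}
\end{algorithm}

We prove privacy first.

\begin{lemma}[Privacy]\label{lem:privacy}
Algorithm~\ref{alg} is $\eps$-differentially private.
\end{lemma}
\begin{proof}
Let $X,X'$ agree outside index $j$. If $j\in B$, then $X_{B^c}=X'_{B^c}$, and so
\[
f_{X'}(B)-f_X(B)=\lambda\langle X_B-X'_B,\;X_B+X'_B\rangle\le4\lambda kd,
\]
because the entries of the two vectors are at most $2$ and $2k$ in absolute value. For $h<k$, let $A$ attain the minimum in $g_h(X)$, and choose $A'\supseteq A\cup\{j\}$ of size $h+1$. Every $B\supseteq A'$ contains both $A$ and $j$, so
\[
g_{h+1}(X')\le\max_{B\supseteq A'}f_{X'}(B)\le g_h(X)+4\lambda kd .
\]
Thus, if the vote on $X$ is \accept{} at $h<k$, then the vote on $X'$ is \accept{} at $h+1$.

Let $N(X)$ count the values of $h$ at which the vote on $X$ is \accept. We have shown that $N(X')\ge N(X)-1$, so by symmetry $|N(X)-N(X')|\le1$. The algorithm accepts $X$ with probability $\frac14+\frac{N(X)}{2(k+1)}$. Each output therefore has probability at least $1/4$, and this probability changes by at most $\frac1{2(k+1)}\le\frac\eps4$ between neighbors. The ratio is at most $1+\eps\le e^\eps$.
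\end{proof}

For accuracy, we show that it matters little which samples are deleted.

\begin{lemma}[Swapping]\label{lem:swap}
Let $X\sim P^n$, and fix $I,J\subseteq[n]$ with $|I\setminus J|=|J\setminus I|\le k$. For every $r>0$,
\[
\Pr\Big[\big|\|X_I\|-\|X_J\|\big|>r\Big]\le2e^{-r^2/(8k)}.
\]
\end{lemma}
\begin{proof}
Write $I\setminus J=\{u_1,\dots,u_s\}$ and $J\setminus I=\{v_1,\dots,v_s\}$. Independently of $X$, draw independent uniform signs $\sigma_{t,i}$ for $t\in[s]$ and $i\in[d]$. Form $Y$ from $X$ by swapping the entries $X_i^{(u_t)}$ and $X_i^{(v_t)}$ whenever $\sigma_{t,i}=-1$. All entries of $X$ are independent, and those in the same coordinate are identically distributed. Hence $Y$ has the same law as $X$, and it suffices to prove the bound for $Y$.

The swaps preserve the vector $V=X_I+X_J=Y_I+Y_J$, so
\[
\|Y_I\|^2-\|Y_J\|^2=\langle Y_I-Y_J,V\rangle=\sum_{t=1}^s\sum_{i=1}^d\sigma_{t,i}\big(X_i^{(u_t)}-X_i^{(v_t)}\big)V_i .
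\]
Condition on $X$. The squares of the coefficients of the signs sum to at most $4k\|V\|^2$. By Fact~\ref{fact:hoeffding}, except with probability $2e^{-r^2/(8k)}$,
\[
\big|\|Y_I\|^2-\|Y_J\|^2\big|\le r\|V\|\le r\big(\|Y_I\|+\|Y_J\|\big).
\]
Divide by $\|Y_I\|+\|Y_J\|$; if this sum is zero, the two norms are equal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Privacy is Lemma~\ref{lem:privacy}. For accuracy, define $r>0$ by $r^2=8k\ln\big(24\binom nk\big)$. Apply Lemma~\ref{lem:swap} to $I=B^c$ and $J=[m]$, and take a union bound. With probability at least $11/12$,
\begin{equation}\label{eq:stable}
\big|\|X_{B^c}\|-\|X_{[m]}\|\big|\le r\qquad\text{for every }B.
\end{equation}
We check at the end that our choice of $m$ ensures
\begin{equation}\label{eq:room}
\tau^2\ge4r^2(md+4\tau)\qquad\text{and}\qquad\tau>5\lambda k^2d .
\end{equation}
Put $\rho_s=\sqrt{md+s\tau}$. By~\eqref{eq:room}, $\rho_{s+1}-\rho_s\ge\tau/(2\rho_4)\ge r$ for $s=1,2,3$.

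\medskip\noindent\textbf{Completeness.}
Let $p=0$. By Lemma~\ref{lem:nonprivate}, with probability at least $5/6$ both~\eqref{eq:stable} and $\|X_{[m]}\|\le\rho_1$ hold. Then every $B$ has $\|X_{B^c}\|\le\rho_2$, and hence $f_X(B)\le md+2\tau$. The vote is \accept{} for every $h$.

\medskip\noindent\textbf{Soundness.}
Let $\|p\|\ge\alpha$. By Lemma~\ref{lem:nonprivate}, with probability at least $5/6$ both~\eqref{eq:stable} and $\|X_{[m]}\|\ge\rho_4$ hold. Then every $B$ has $\|X_{B^c}\|\ge\rho_3$. Since $\|X_B\|^2\le k^2d$, we get from~\eqref{eq:room} that
\[
f_X(B)\ge md+3\tau-\lambda k^2d>md+2\tau+4\lambda k^2d .
\]
The vote is \reject{} for every $h\le k$.

In both cases the output is correct with probability at least $\frac14+\frac12\cdot\frac56=\frac23$.

\medskip\noindent\textbf{Checking~\eqref{eq:room}.}
Since $1\le L\le d/\alpha$, each of the four terms in the definition of $m$ is at most $kd/\alpha^2$. Thus $n/k\le2400d/\alpha^2$, and $\binom nk\le(en/k)^k$ gives
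\[
r^2\le8k^2\ln(57600\,ed/\alpha^2)\le8k^2(11+2L)\le104k^2L .
\]
The second and third terms of $m$ give, respectively,
\[
\frac{\tau^2}{md}=\frac{m^3\alpha^4}{256d}\ge250000\,k^2L\ge8r^2
\qquad\text{and}\qquad
\tau\ge10^4k^2L\ge32r^2 .
\]
So $4r^2md$ and $16r^2\tau$ are each at most $\tau^2/2$, which proves the first inequality. The second is trivial for $\lambda=0$. For $\lambda=1$, the fourth term of $m$ gives $\tau\ge10^4k^2d$.
\end{proof}

\subsection{A Computationally Efficient Implementation}

For $\lambda=1$, the statistic $g_h$ is computed by trimming the inner products $a_j=\langle X^{(j)},\bar X\rangle$.

\begin{lemma}[Trimming]\label{lem:trim}
Let $\lambda=1$, and order the samples so that $a_1\le\dots\le a_n$. Then
\[
g_h(X)=\|\bar X\|^2-2\sum_{j\le k-h}a_j-2\sum_{j>n-h}a_j ,
\]
and Algorithm~\ref{alg} runs in time $O(nd)$.
\end{lemma}
\begin{proof}
By the difference of squares,
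\[
f_X(B)=\langle X_{B^c}-X_B,\bar X\rangle=\|\bar X\|^2-2\sum_{j\in B}a_j .
\]
If $A$ consists of the last $h$ indices, then $f_X(B)$ is maximized over $B\supseteq A$ by adding the first $k-h$ indices, which gives the stated value. For any other $A$ of size $h$, choose some $B\supseteq A\cup[k-h]$. The sum of $a_j$ over the $h$ indices in $B\setminus[k-h]$ is at most $\sum_{j>n-h}a_j$, so $f_X(B)$ is at least the stated value.

Computing $\bar X$ and all the $a_j$ takes time $O(nd)$. The $a_j$ are integers in $[-nd,nd]$, so counting sort orders them in time $O(nd)$ as well.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:fast}, \ref{thm:slow}, and~\ref{thm:gauss}]
By Fact~\ref{fact:tv} with $\gamma=1$, a product distribution that is $\alpha$-far from uniform has $\|p\|\ge\alpha$, so Theorem~\ref{thm:main} applies. Taking $\lambda=0$ and enumerating the at most $2^k\binom nk$ pairs $A\subseteq B$ gives Theorem~\ref{thm:slow}. Taking $\lambda=1$ and using Lemma~\ref{lem:trim} gives Theorem~\ref{thm:fast}, because
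\[
\frac{(k^2dL)^{1/3}}{\alpha^{4/3}}
=\left(\frac{d^{1/2}}{\alpha^2}\right)^{1/3}\left(\frac{kd^{1/4}L^{1/2}}{\alpha}\right)^{2/3}
\le\frac{d^{1/2}}{\alpha^2}+\frac{kd^{1/4}L^{1/2}}{\alpha}.
\]
Finally, an $\alpha$-far Gaussian has $\|\mu\|\ge\alpha$ by Fact~\ref{fact:tv}. By Lemma~\ref{lem:sign}, running either tester on the signs of the samples, with $2\alpha/3$ in place of $\alpha$, gives Theorem~\ref{thm:gauss}.
\end{proof}

\section{Identity Testing for Balanced Product Distributions}

The following reduction is also from~\cite{CKMUZ20}.

\begin{corollary}\label{cor:balanced}
Fix $\gamma\in(0,1]$, and let $Q$ be a known product distribution over $\pmo^d$ whose mean satisfies $|q_i|\le1-\gamma$ for all $i$. Theorems~\ref{thm:fast} and~\ref{thm:slow} hold for testing identity to $Q$, with constants depending only on $\gamma$.
\end{corollary}
\begin{proof}
Independently for every sample and every coordinate $i$, keep the entry with probability $1/2$, and otherwise replace it by a fresh random sign with mean $-q_i$. The new samples are i.i.d.\ from the product distribution with mean $(p-q)/2$. This mean is zero if $P=Q$. If $\tv(P,Q)\ge\alpha$, its norm is at least $\sqrt\gamma\,\alpha/2$ by Fact~\ref{fact:tv}. Apply Theorem~\ref{thm:main} with $\sqrt\gamma\,\alpha/2$ in place of $\alpha$.
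\end{proof}

\end{document}
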